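\documentclass[letterpaper, 12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\title{On the Smallest Common Support of Integer Solutions to Linear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A\in\Z^{m\times n}$, and suppose that every solvable system $Ax=b$, $x\in\Z^n$, has a solution with at most $s$ nonzero entries. We ask how many columns are needed if one support has to serve for all $b$. We determine the worst case up to a factor $1+o(1)$ as $m\to\infty$, uniformly in $s$ and $n$. The answer is a sphere-covering bound in which the primes share the columns, and it does not involve the size of the entries. The largest possible ratio between the two support sizes is exactly $m$ for matrices with $m$ rows, and $(1+o(1))\log n/\log\log n$ for matrices with $n$ columns. Dubey and Liu observed that $s$ must be at least $n$ if no column can be deleted without changing the lattice generated by the columns. We show that if at most $d$ columns can be deleted at once, the least possible $s$ is $(2/3+o(1))n$ for $d=1$ and $(4/7+o(1))n$ for $2\le d=o(n)$.
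\end{abstract}

\section{Introduction}

This paper compares two ways of measuring the sparsity of integer solutions to linear equations. Let $A\in\Z^{m\times n}$ have full row rank, let $\cL(A):=A\Z^n$, and let $A_S$ be the submatrix formed by the columns in $S\subseteq[n]$. Dubey and Liu \cite{DL}, following Aliev, Averkov, De Loera and Oertel \cite{AADO22}, study
\[
f(A):=\max_{b\in\cL(A)}\ \min\{\|x\|_0 \mid Ax=b,\ x\in\Z^n\}.
\]
Here the support may depend on $b$. If it has to be chosen before $b$ is known, we obtain the \emph{smallest common support size}
\[
\mu(A):=\min\{|S| \mid \cL(A_S)=\cL(A)\}.
\]
The upper bounds on $f(A)$ in \cite{DL} come from bounding the size of an \emph{integrally independent} set of columns, one in which no column is an integer combination of the others. They are therefore also bounds on $\mu(A)$. The link between the two quantities is \cite[Proposition 3]{DL}, which says that
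\begin{equation}\label{eq:DL}
f(A)=n\quad\Longleftrightarrow\quad \mu(A)=n .
\end{equation}
In general they differ. In the matrix
\[
A=\begin{pmatrix}1&1&2&0&2\\0&3&3&2&2\end{pmatrix},
\]
the pairs of columns $\{1,4\}$, $\{2,4\}$ and $\{3,5\}$ generate the three sublattices of index $2$ in $\Z^2$. These cover $\Z^2$, so $f(A)=2$. Every $2\times2$ subdeterminant is divisible by $2$ or $3$, so $\mu(A)>2$.

How much can be saved by letting the support depend on $b$? To state the answer, let $H_p$ be the $p$-ary entropy function,
\[
H_p(\sigma):=\sigma\log_p(p-1)-\sigma\log_p\sigma-(1-\sigma)\log_p(1-\sigma)\qquad(0\le\sigma\le1-1/p),
\]
extended by $H_p(\sigma):=1$ for $\sigma>1-1/p$. Put $E_p(t,\nu):=\nu H_p(t/\nu)$ for $\nu>0$, and $E_p(t,0):=0$. Define
\begin{equation}\label{eq:Phi}
\Phi(m,s,n):=\sup\Big\{\sum_{p\text{ prime}}\min\{m,\,E_p(s_p,n_p)\}\ \Big|\ \sum_p s_p\le s,\ \sum_p n_p\le n\Big\},
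\end{equation}
where the $s_p$ and $n_p$ are nonnegative reals, all but finitely many of them zero. Our main result is the following.

\begin{theorem}\label{thm:main}
Every $A\in\Z^{m\times n}$ of full row rank with $f(A)\le s$ satisfies
\begin{equation}\label{eq:main}
\mu(A)\le\min\{ms,\ \Phi(m,s,n)\}.
\end{equation}
Conversely, for every $\varepsilon>0$ there is an $m_0$ with the following property. For all integers $m_0\le m\le s\le n$, some integer matrix $A$ of full row rank, with at most $m$ rows and at most $n$ columns, has $f(A)\le s$ and
\[
\mu(A)\ge(1-\varepsilon)\min\{ms,\ \Phi(m,s,n)\}.
\]
\end{theorem}

Since $m\le f(A)\le n$ always holds, the second statement covers the whole range of $s$ and $n$. When $m\to\infty$ and $x:=n/s\to\infty$, we will see that the bound takes the form
\begin{equation}\label{eq:asymp}
\min\{ms,\Phi(m,s,n)\}=(1+o(1))\,s\cdot\min\Big\{m,\ 1+\frac{\log x}{\log\big(\frac sm\log x\big)}\Big\}.
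\end{equation}
We also determine the worst ratio in terms of either dimension of the matrix alone.

\begin{theorem}\label{thm:ratio}
\begin{enumerate}
\item[(a)] For all integers $1\le m\le s$ there is a matrix $A$ with $m$ rows, $f(A)=s$ and $\mu(A)=ms$.
\item[(b)] The maximum of $\mu(A)/f(A)$ over matrices with $n$ columns is $(1+o(1))\dfrac{\log n}{\log\log n}$.
\end{enumerate}
\end{theorem}

In particular, it can happen that every vector of $\Z^m$ is an integer combination of $m$ columns, while $m^2$ columns are needed to generate $\Z^m$.

Our last result shows what becomes of \eqref{eq:DL} when $A$ is only close to being integrally independent. Let $F(n,d)$ be the minimum of $f(A)$ over all matrices with $n$ columns and $\mu(A)\ge n-d$. Then \eqref{eq:DL} says that $F(n,0)=n$.

\begin{theorem}\label{thm:stability}
With absolute implied constants,
\[
F(n,1)=\tfrac23\,n+O(\sqrt n),\qquad F(n,d)=\tfrac47\,n+O(\sqrt{dn})\quad\text{for }2\le d\le n .
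\]
\end{theorem}

The constant $4/7$ can be read from \eqref{eq:Phi}. For $s=m$, the prime $2$ contributes $m$ with $(s_2,n_2)=(m/2,m)$, and the prime $3$ contributes $3m/4$ with $(s_3,n_3)=(m/2,3m/4)$. In all three theorems the entries of $A$ are unrestricted, and we make no attempt to keep them small in the constructions.

\paragraph{Overview.} Section \ref{sec:related} reviews earlier work, and Section \ref{sec:prelim} collects some elementary facts. In Section \ref{sec:upper} we prove \eqref{eq:main} by a randomized procedure that enlarges the support of a sparse solution, for a random $b$, to a generating set. Section \ref{sec:lift} combines covering codes over different prime fields into a single integer matrix. We use this in Section \ref{sec:lower} to finish the proofs of Theorems \ref{thm:main} and \ref{thm:ratio}, and in Section \ref{sec:stability} to prove Theorem \ref{thm:stability}.

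\paragraph{Notation.} The columns of $A$ are $a_1,\dots,a_n$, and $[n]=\{1,\dots,n\}$. The letters $p,q,\ell$ stand for primes, and $p_1<p_2<\cdots$ is the sequence of all primes. Logarithms without a base are natural. For integers $0\le t\le\nu$, the size of a Hamming ball of radius $t$ in $\F_p^\nu$ is $V_p(t,\nu):=\sum_{i\le t}\binom\nu i(p-1)^i$.

\section{Related work}\label{sec:related}

The closest results are those of Aliev, Averkov, De Loera and Oertel \cite{AADO20,AADO22} and of Dubey and Liu \cite{DL}. They bound $f(A)$, and in effect $\mu(A)$, through the prime factors of the subdeterminants of $A$. The extremal matrices of \cite{DL} have $f(A)=\mu(A)=n$. We borrow from these papers the device of letting each column be nonzero modulo just one prime in a given list. Related questions have been studied for typical right-hand sides \cite{OPW}, for approximate solutions \cite{KOW}, and for generating subsets of the lattice points of a polytope \cite{AHN}. We know of no earlier work on the extremal gap between $f(A)$ and $\mu(A)$.

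For nonnegative solutions the picture is different. Suppose the columns are the minimal generators of a pointed affine semigroup of rank $m$, and every element of the semigroup is a nonnegative integer combination of $m$ of them. Then some $m$ columns form a lattice basis, by a theorem of Bruns and Gubeladze \cite{BG}. Theorem \ref{thm:ratio}(a) shows that the analogous statement for lattices fails as badly as it can.

In the language of coding theory, $f(A)$ is the covering radius of $\ker A\cap\Z^n$ in the Hamming metric. For a matrix over $\F_p$, the analogue of $\mu$ is the rank, and the sphere-covering bound says that covering radius $s$ forces rank at most $E_p(s,n)$. This bound is asymptotically attained; see Cohen and Frankl \cite{CF}, Blinovskii \cite{Bl} and the book \cite{CHLL}. Theorem \ref{thm:main} is the counterpart of these two facts over $\Z$. Lemmas \ref{lem:square} and \ref{lem:code} below are versions of the classical arguments, included because we need an error term that is uniform in $p$. The counting of homomorphisms in Lemma \ref{lem:lift} is standard in the study of random integer matrices; see \cite{Wood}.

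Finally, $f(A)\le s$ means that $\cL(A)$ is covered by the $\binom ns$ sublattices $\cL(A_S)$ with $|S|=s$. Coverings of $\Z^2$ by sublattices are studied by Cremona and Koymans \cite{CK}. By Neumann's lemma \cite{Neu}, one of our sublattices has index at most $\binom ns$. Combined with counting primes as in \cite{DL}, this gives the upper bound on $\mu(A)$ to first order when $n/s\to\infty$. It does not give the right constants when $n/s$ is bounded, which is why Section \ref{sec:upper} takes another route.

\section{Proof of Theorems \ref{thm:main}, \ref{thm:ratio} and \ref{thm:stability}}

\subsection{Generating sets and entropy}\label{sec:prelim}

Writing the columns in a basis of $\cL(A)$ changes neither $f(A)$ nor $\mu(A)$, so we may assume $\cL(A)=\Z^m$. We have
\begin{equation}\label{eq:trivial}
m\le f(A)\le\mu(A)\le\min\{n,\ mf(A)\}.
\end{equation}
The first inequality holds because finitely many sublattices of lower rank cannot cover $\Z^m$. The bound $mf(A)$ comes from taking a sparsest solution for each unit vector.

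\begin{fact}\label{fact:local}
We have $\cL(A_S)=\Z^m$ if and only if $A_S$ has rank $m$ modulo every prime. It suffices to check the primes in any nonempty set $\cP$ that contains all prime divisors of the nonzero $m\times m$ subdeterminants of $A$.
\end{fact}

Indeed, every proper subgroup of $\Z^m$ lies in a subgroup of prime index. Moreover, if $A_S$ has rank $m$ modulo one prime, then it has a nonzero subdeterminant, and this remains nonzero modulo every prime outside $\cP$.

We use two standard properties of the entropy function. They follow by differentiation and from Stirling's formula, respectively.

\begin{fact}\label{fact:var}
For all reals $t,\nu\ge0$,
\[
E_p(t,\nu)=\inf_{0<w\le1}\big(t\log_p(1/w)+\nu\log_p(1+(p-1)w)\big).
\]
If $0<w\le1$ and $t/\nu=(p-1)w/(1+(p-1)w)$, then the infimum is attained at $w$.
\end{fact}

\begin{fact}\label{fact:ball}
For reals $0\le t\le\nu$ we have $0\le E_p(t,\nu)-\log_pV_p(\lfloor t\rfloor,\lfloor\nu\rfloor)\le O_p(\log(\nu+2))$.
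\end{fact}

By Fact \ref{fact:var}, $E_p$ is concave, nondecreasing and homogeneous of degree one, and $E_p(t,\nu)\le\nu$. Hence $\Phi$ is also concave, nondecreasing and homogeneous of degree one, and $\Phi(m,s,n)\le n$.

\begin{lemma}\label{lem:size}
Let $1\le m\le s\le n$, $x=n/s$ and $K=\frac sm\log x$. As $x\to\infty$, uniformly in $m$ and $s$,
\[
\Phi(m,s,n)\le s+(1+o(1))\frac{s\log x}{\log K}.
\]
\end{lemma}

\begin{proof}
Take a family $(s_p,n_p)$ as in \eqref{eq:Phi}, and let $c_p\in[0,m]$ be the positive part of $\min\{m,E_p(s_p,n_p)\}-s_p$. Fact \ref{fact:var} with $w=1/(px)$ gives $c_p\log p\le s_p\log x+n_p/x$, so $\sum_pc_p\log p\le s(1+\log x)$. Note that $K\ge\log x\to\infty$. Splitting the primes at $y=K/\log^2K$, we get
\[
\sum_pc_p\le my+\frac{s(1+\log x)}{\log y}=(1+o(1))\frac{s\log x}{\log K}.\qedhere
\]
\end{proof}

\subsection{Upper bound on $\mu(A)$}\label{sec:upper}

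Formula \eqref{eq:Phi} describes a matrix in which each column belongs to one prime. In a general matrix, a column can be useful modulo many primes at once. The next proof assigns columns to primes adaptively, and yields a dual form of \eqref{eq:main}.

\begin{lemma}\label{lem:dual}
Let $\alpha,\beta\ge0$. Suppose that for each prime $p$ we are given $\theta_p,w_p\in(0,1]$ with
\begin{equation}\label{eq:dualfeas}
\theta_p\log_p(1/w_p)\le\alpha,\qquad\theta_p\log_p(1+(p-1)w_p)\le\beta .
\end{equation}
Then every $A\in\Z^{m\times n}$ of full row rank satisfies
\[
\mu(A)\le\alpha f(A)+\beta n+m\sum_p(1-\theta_p).
\]
\end{lemma}

\begin{proof}
Assume $\cL(A)=\Z^m$, and take a finite set $\cP=\{q_1,\dots,q_k\}$ as in Fact \ref{fact:local}. In this proof we abbreviate $\theta_{q_i},w_{q_i}$ to $\theta_i,w_i$, and put
\[
\tau_i=\theta_i/\log q_i,\qquad N_i=1+(q_i-1)w_i .
\]
Number the primes so that $\tau_1\ge\dots\ge\tau_k$, and let $Q=q_1\cdots q_k$. For each $b\in\{0,\dots,Q-1\}^m$, fix the support $S(b)$ of a sparsest solution to $Ax=b$.

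Choose such a $b$ uniformly at random, and process the columns $j=1,\dots,n$ in order as follows.
\begin{itemize}
\item The \emph{label} of $j$ is the least $i$ such that, modulo $q_i$, the vector $a_j$ is outside the span of the columns accepted so far. If there is no such $i$, then $j$ is skipped.
\item A column with label $i$ is \emph{accepted} if it lies in $S(b)$. Otherwise it is accepted with probability $w_i$ and \emph{rejected} with probability $1-w_i$, using a fresh coin.
\end{itemize}
Let $\nu_i$ be the number of columns with label $i$. Among them, let $r_i$ be the number accepted and $t_i$ the number in $S(b)$. Let $W_i\subseteq\F_{q_i}^m$ be the span of all accepted columns modulo $q_i$, let $c_i$ be its codimension, and put $d_i=r_i+c_i$.

The accepted columns with label $i$ are linearly independent modulo $q_i$, so $d_i\le m$. By adding at most $c_i$ further columns for each $i$, we can enlarge the accepted set so that it has rank $m$ modulo every $q_i$. By Fact \ref{fact:local}, every outcome therefore satisfies
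\begin{equation}\label{eq:complete}
\mu(A)\le\sum_id_i\le\sum_i\theta_id_i+m\sum_i(1-\theta_i).
\end{equation}

Put $Y_i=d_i\log q_i-t_i\log(1/w_i)-\nu_i\log N_i$. We claim that
\begin{equation}\label{eq:prefix}
\E\exp(Y_1+\dots+Y_h)\le1\qquad\text{for every }h\in[k].
\end{equation}
Fix $h$. Accepting a column with label greater than $h$ does not change the current spans modulo $q_1,\dots,q_h$. Hence the next column with label at most $h$, and its label, are determined by the earlier decisions on columns with label at most $h$. The possible sequences of these decisions thus form a finite binary tree that does not depend on $b$. Each leaf determines $\nu_i,r_i,W_i$ and $c_i$ for all $i\le h$.

Fix $b$ and a leaf. If the path to the leaf rejects a column of $S(b)$, the leaf has probability zero. Otherwise its probability is
\[
\prod_{i\le h}w_i^{\,r_i-t_i}(1-w_i)^{\nu_i-r_i},
\]
with the convention $0^0=1$. In this second case, each column of $S(b)$ is either accepted on the path or already lies in the current spans modulo $q_1,\dots,q_h$. Consequently $b\bmod q_i\in W_i$ for all $i\le h$. By the Chinese remainder theorem, the proportion of vectors $b$ with this property is $\prod_{i\le h}q_i^{-c_i}$. Since $e^{Y_i}=q_i^{r_i+c_i}w_i^{t_i}N_i^{-\nu_i}$, we obtain
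\[
\E\exp(Y_1+\dots+Y_h)\le\sum_{\text{leaves}}\ \prod_{i\le h}\Big(\frac{q_iw_i}{N_i}\Big)^{r_i}\Big(\frac{1-w_i}{N_i}\Big)^{\nu_i-r_i}.
\]
As $q_iw_i+(1-w_i)=N_i$, the summands are the leaf probabilities of the walk down the same tree that accepts a column with label $i$ with probability $q_iw_i/N_i$. They add up to $1$, which proves \eqref{eq:prefix}.

By Jensen's inequality, $\E(Y_1+\dots+Y_h)\le0$ for every $h$. With $\tau_{k+1}=0$, our ordering of the primes gives
\[
\E\sum_i\tau_iY_i=\sum_{h=1}^k(\tau_h-\tau_{h+1})\,\E(Y_1+\dots+Y_h)\le0 .
\]
By \eqref{eq:dualfeas} we have $\tau_iY_i\ge\theta_id_i-\alpha t_i-\beta\nu_i$. Each column has at most one label, so $\sum_it_i\le f(A)$ and $\sum_i\nu_i\le n$. Thus $\E\sum_i\theta_id_i\le\alpha f(A)+\beta n$, and the lemma follows from \eqref{eq:complete}.
\end{proof}

\begin{proof}[Proof of inequality \eqref{eq:main}]
The bound $ms$ is part of \eqref{eq:trivial}. For the other bound, note that $\Phi(m,\cdot,\cdot)$ is finite, concave and nondecreasing on the nonnegative quadrant. It therefore has a supergradient $(\alpha,\beta)\ge0$ at the interior point $(s,n)$. For every finitely supported nonnegative family $(s_p,n_p)$, with no condition on its sums, this gives
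\[
\sum_p\big(\min\{m,E_p(s_p,n_p)\}-\alpha s_p-\beta n_p\big)\le\Phi(m,s,n)-\alpha s-\beta n .
\]
Define
\[
\theta_p:=\min\big\{1,\ \inf\{\alpha t+\beta\nu\mid E_p(t,\nu)=1\}\big\}.
\]
By homogeneity, the supremum of the $p$-th summand above is at least $m(1-\theta_p)$. Hence
\begin{equation}\label{eq:strong}
\alpha s+\beta n+m\sum_p(1-\theta_p)\le\Phi(m,s,n).
\end{equation}
For each $t>0$ there is a $\nu$ with $E_p(t,\nu)=1$. So $\beta=0$ would give $\theta_p=0$ for all $p$, contradicting \eqref{eq:strong}. Thus $\beta>0$, and $E_p(t,\nu)\le\nu$ gives $\theta_p\ge\min\{1,\beta\}>0$.

Put $w_p=p^{-\alpha/\theta_p}$, so that the first condition in \eqref{eq:dualfeas} holds with equality. Let $t=(p-1)w_p/(1+(p-1)w_p)$. By Fact \ref{fact:var} and the definition of $\theta_p$,
\[
\alpha t+\theta_p\log_p(1+(p-1)w_p)=\theta_pE_p(t,1)\le\alpha t+\beta ,
\]
which is the second condition. Lemma \ref{lem:dual} and \eqref{eq:strong} now give $\mu(A)\le\Phi(m,s,n)$.
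\end{proof}

\subsection{Lifting covering codes to the integers}\label{sec:lift}

\begin{lemma}\label{lem:square}
Let $G$ be a finite abelian group and let $B\subseteq G$ satisfy $|G\setminus B|\le\xi|G|$. If $e\ge0$ is an integer with $\xi^{2^e}|G|<1$, then $G=B+\langle z_1,\dots,z_e\rangle$ for some $z_1,\dots,z_e\in G$.
\end{lemma}

\begin{proof}
For a uniformly random $z\in G$, the complement of $B\cup(B+z)$ has expected density at most $\xi^2$. Fix a $z$ that achieves this, and repeat $e$ times.
\end{proof}

\begin{lemma}\label{lem:code}
Let $m\ge1$ and $0\le t\le\nu$ be integers, and let $D=\min\{m,\log_pV_p(t,\nu)\}$. For some integer $d\ge0$ with $D-\log_2m-3\le d\le m$, there are $\nu$ vectors in $\F_p^d$ such that every vector of $\F_p^d$ is a linear combination of at most $t$ of them.
\end{lemma}

\begin{proof}
If $D\le2$, take $d=0$. Otherwise put $D'=\lceil D\rceil-2$, so that $p^{D'+1}\le V_p(t,\nu)-1$. Let $M\in\F_p^{D'\times\nu}$ be uniformly random. For $y\ne0$, count the nonzero $x$ with $\|x\|_0\le t$ and $Mx=y$. The mean of this count is at least $p$. Any two of the events $Mx=y$ are independent or disjoint, so the variance is at most the mean. By Chebyshev's inequality, the count is zero with probability at most $1/p$.

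Thus, for some $M$, the set $B=\{Mx\mid\|x\|_0\le t\}$ misses at most a $1/p$ fraction of $\F_p^{D'}$. Apply Lemma \ref{lem:square} with $e=\lfloor\log_2m\rfloor+1$, and take the images of the columns of $M$ in $\F_p^{D'}/\langle z_1,\dots,z_e\rangle$.
\end{proof}

Let $\varphi:\Z^m\to G$ be a surjective homomorphism onto a finite group, with kernel $\Lambda$, and let $g_1,\dots,g_n\in G$. A \emph{lift} of $g_1,\dots,g_n$ is a matrix $A\in\Z^{m\times n}$ with $\varphi(a_j)=g_j$ for all $j$. A sparse representation of $\varphi(b)$ gives a representation of $b$ only up to an error in $\Lambda$. Correcting the error with a basis of $\Lambda$ costs $m$ more columns, which is too much when $s$ is comparable to $m$. We therefore choose the lift so that the columns already in use can make the correction.

For $S\subseteq[n]$, let $\Lambda_S:=\Lambda+\cL(A_S)$. This is the preimage of $\langle g_j\mid j\in S\rangle$, so it does not depend on the lift. Let $\delta_\ell(S)$ be the largest $r$ such that $\Lambda_S/\cL(A_S)$ has $\F_\ell^r$ as a quotient, and let $\delta(S):=\sum_\ell\delta_\ell(S)$. Then $\delta(S)=0$ if and only if $\cL(A_S)=\Lambda_S$.

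\begin{lemma}\label{lem:lift}
There is a random lift such that, for all integers $r\ge1$ and $u\ge2$ and all $S\subseteq[n]$ with $|S|\ge m+u$,
\[
\Pr[\delta(S)\ge r]\le2^{-(u-1)r}.
\]
\end{lemma}

\begin{proof}
Let $R$ be the product of all primes up to $\max\{2^n,|G|\}$. Independently for each $j$, choose a uniformly random coset $C_j$ of $R\Lambda$ inside $\varphi^{-1}(g_j)$. We will take $a_j\in C_j$.

\emph{Primes not dividing $R$.} Call $j$ \emph{bad} for $\ell$ if, modulo $\ell$, the vector $a_j$ lies in the span of at most $m-1$ earlier columns. We choose $a_1,a_2,\dots$ in turn so that each index is bad for only finitely many primes, and no prime $\ell\nmid R$ has two bad indices.

When $a_j$ is to be chosen, only finitely many primes $\ell\nmid R$ have a bad index. For each of them there are fewer than $2^n<\ell$ proper subspaces of $\F_\ell^m$ to avoid, so we can prescribe a residue outside all of them. These primes do not divide $R|G|$, and $R|G|\Z^m\subseteq R\Lambda$. By the Chinese remainder theorem, the vectors of $C_j$ with the prescribed residues include a coset of a lattice of rank $m$. From this coset, choose $a_j$ outside the rational span of every set of at most $m-1$ earlier columns. For each such set, some integer linear form vanishes on the set but not on $a_j$. The index $j$ can be bad only for primes dividing one of these finitely many nonzero values, as required.

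Now let $\ell\nmid R$. The set $S$ contains $m$ indices that are not bad for $\ell$, and their columns are independent modulo $\ell$. So $\cL(A_S)$ has finite index prime to $\ell$ in $\Z^m$, and $\delta_\ell(S)=0$.

\emph{Primes dividing $R$.} We have $\delta_\ell(S)\ge r$ exactly when some surjective homomorphism $\chi:\Lambda_S\to\F_\ell^r$ vanishes on all $a_j$ with $j\in S$. Such a $\chi$ must already be surjective on $\Lambda$. There are at most $\ell^{rm}$ homomorphisms $\chi$ that are surjective on $\Lambda$, and for each of them the values $\chi(a_j)$, $j\in S$, are independent and uniform. Hence
\[
\Pr[\delta_\ell(S)\ge r]\le\ell^{rm}\ell^{-r|S|}\le\ell^{-ur}.
\]
Moreover, $\delta_\ell(S)$ depends only on the cosets $C_j+\ell\Lambda$, so these random variables are independent for different $\ell\mid R$. Summing over all ways of writing $r=\sum_\ell r_\ell$, and using $\sum_\ell\ell^{-2}<1/2$, we get
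\[
\Pr[\delta(S)\ge r]\le\Big(\sum_\ell\ell^{-u}\Big)^r\le2^{-(u-1)r}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:glue}
Let $2\le m\le s\le n$ and $1\le k\le s$ be integers. Let $0\le t_i\le\nu_i$, $i\in[k]$, be integers with $\sum_it_i\le s$ and $\sum_i\nu_i\le n$. Then there is a matrix $A$ with $\cL(A)=\Z^m$, at most $n+\eta s$ columns, $f(A)\le(1+\eta)s$, and
\begin{equation}\label{eq:glue}
\mu(A)\ge\sum_{i=1}^k\min\{m,\log_{p_i}V_{p_i}(t_i,\nu_i)\}-O(k\log m).
\end{equation}
Here $\eta=O((\log m)/m)$, and the implied constants are absolute.
\end{prop}

\begin{proof}
Apply Lemma \ref{lem:code} to each triple $(p_i,t_i,\nu_i)$ to get a family of $\nu_i$ vectors in $\F_{p_i}^{d_i}$. Since $d_i\le m$, there is a surjection $\varphi$ from $\Z^m$ onto $G=\prod_i\F_{p_i}^{d_i}$. Regard each family as lying in its own factor of $G$, and pad the combined list with zeros to get $g_1,\dots,g_{n+2}$. Every element of $G$ is an integer combination of at most $s$ of these.

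Suppose $A$ generates $\Z^m$ and consists of a lift of this list, some vectors of $\Lambda=\ker\varphi$, and $e$ other columns. A generating set of columns must generate each factor $\F_{p_i}^{d_i}$, so it contains at least $d_i-e$ lifted members of the $i$-th family. Thus $\mu(A)\ge\sum_i(d_i-e)$, which gives \eqref{eq:glue} provided $e=O(\log m)$.

If $s\ge m^2$, take any lift and append a basis of $\Lambda$. Then $e=0$ and $f(A)\le s+m\le s+s/m$.

If $s<m^2$, fix for each $g\in G$ a set $S(g)$ of exactly $s+2$ indices with $g\in\langle g_j\mid j\in S(g)\rangle$. By Lemma \ref{lem:lift} with $u=2$ and $r=1$, there is a lift for which $B=\{g\mid\delta(S(g))=0\}$ contains at least half of $G$. Every vector of $\varphi^{-1}(B)$ is then an integer combination of $s+2$ columns. Since $\log|G|\le km\log p_k\le m^{O(1)}$, Lemma \ref{lem:square} applies with $\xi=1/2$ and $e=O(\log m)$. Append preimages of $z_1,\dots,z_e$. Every vector of $\Z^m$ is now an integer combination of $s+2+e$ columns.

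In both cases, the number of columns exceeds $n$ by $O(s(\log m)/m)$.
\end{proof}

\subsection{Lower bound on $\mu(A)$}\label{sec:lower}

\begin{proof}[Proof of the second statement of Theorem \ref{thm:main}]
Write $T=T(m,s,n)=\min\{ms,\Phi(m,s,n)\}$. Taking $s_p=n_p=1$ for $s$ different primes shows that $T\ge s$. We first show that the right-hand side of \eqref{eq:glue} can be made at least $(1-o(1))T$ as $m\to\infty$, uniformly in $s$ and $n$. It suffices to treat sequences of triples along which $x=n/s$ is bounded or tends to infinity.

\emph{Case 1: $x$ is bounded.} Fix a large constant $P$. Choose a family $(s_p,n_p)$ whose value in \eqref{eq:Phi} is at least $\Phi(m,s,n)-1$. We may assume $s_p\le n_p$. For the primes $p_i\le P$, take $t_i=\lfloor s_{p_i}\rfloor$ and $\nu_i=\lfloor n_{p_i}\rfloor$. By Fact \ref{fact:ball}, this loses $O_P(\log n)=o(s)$ in total.

Let $s^*=\sum_{p>P}s_p$. By Fact \ref{fact:var} with $w=1/p$, the primes $p>P$ contribute at most $s^*+n/\log_2P$ to \eqref{eq:Phi}. In their place we use at most $s/m+1$ consecutive primes after $P$, with integers $t_i=\nu_i\le m$ that sum to $\lfloor s^*\rfloor$. Each of them contributes exactly $t_i$ to the sum in \eqref{eq:glue}.

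These choices respect both budgets. Also $k\le P+s/m+1$, so $k\le s$ for large $m$, and $k\log m=o(s)$. The right-hand side of \eqref{eq:glue} is therefore at least $\Phi(m,s,n)-xs/\log_2P-o(s)$. Since $P$ is arbitrary and $T\ge s$, this settles Case 1.

\emph{Case 2: $x\to\infty$.} Put
\[
K=\frac sm\log x,\qquad\rho=\min\Big\{m,\ 1+\frac{\log x}{\log K}\Big\}.
\]
By Lemma \ref{lem:size}, $T\le(1+o(1))\rho s$. Let $t=\lfloor m/\rho\rfloor\ge1$, so that $m/2\le t\rho\le m$. Take $k=\lfloor s/t\rfloor$, and $t_i=t$, $\nu_i=\lfloor tx\rfloor$ for all $i\in[k]$.

We have $s/t\ge\rho s/m\ge\min\{s,K/\log K\}\to\infty$, so $kt=(1-o(1))s$. We also have $k\le2\rho s/m=O(K)$, so Chebyshev's estimate $p_k=O(k\log k)$ gives $\log p_k\le(1+o(1))\log K$. For each $p=p_i\le p_k$,
\[
V_p(t,\nu_i)\ge\binom{\nu_i}{t}(p-1)^t\ge\Big(\frac{px}4\Big)^t,
\]
and hence
\[
\log_pV_p(t,\nu_i)\ge t\Big(1+\frac{\log(x/4)}{\log p_k}\Big)\ge(1-o(1))\,t\rho .
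\]
Since $m/2\le t\rho\le m$, the right-hand side of \eqref{eq:glue} is at least $(1-o(1))kt\rho=(1-o(1))\rho s$. This settles Case 2. The same parameters are feasible in \eqref{eq:Phi}, so Fact \ref{fact:ball} gives $T\ge(1-o(1))\rho s$, which proves \eqref{eq:asymp}.

It remains to remove the excess $\eta s$ in Proposition \ref{prop:glue}. We may assume $\varepsilon<1$. Let $\gamma=\varepsilon/8$, and apply the above to the triple $(m',s',n')$ obtained by rounding down $(1-\gamma)(m,s,n)$. For large $m$, the resulting matrix has at most $n$ columns and $f(A)\le s$. By monotonicity and homogeneity, $T(m',s',n')\ge(1-2\gamma)^2\,T(m,s,n)$ for large $m$. Hence $\mu(A)\ge(1-\varepsilon)T(m,s,n)$ once $m$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
(a) Let $Q=p_1\cdots p_s$. Consider every tuple $(L_1,\dots,L_s)$ in which $L_i$ is a one-dimensional subspace of $\F_{p_i}^m$. For each tuple, choose $v_1,\dots,v_s\in\Z^m$ such that $v_i$ spans $L_i$ modulo $p_i$ and $v_1,\dots,v_m$ is a basis of $\Z^m$. For $m=1$ we can take all $v_i=1$. For $m\ge2$ such vectors exist because $SL_m(\Z)\to\prod_{i\le m}SL_m(\F_{p_i})$ is surjective, the target being generated by elementary matrices. Let $A$ consist of the columns $(Q/p_i)v_i$, over all tuples and all $i\in[s]$.

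Given $b\in\Z^m$, take a tuple with $b\bmod p_i\in L_i$ for all $i$. Some integer combination of its $s$ columns is congruent to $b$ modulo $Q$. The lattice generated by these columns contains $Qv_1,\dots,Qv_m$, hence $Q\Z^m$, and hence $b$. So $\cL(A)=\Z^m$ and $f(A)\le s$. Each column is nonzero modulo only one of $p_1,\dots,p_s$, so $\mu(A)\ge ms$ by Fact \ref{fact:local}. By \eqref{eq:trivial}, both inequalities are equalities.

(b) Let $x=n/f(A)$. If $x\le\sqrt{\log n}$, then $\mu(A)/f(A)\le\sqrt{\log n}$. Otherwise, \eqref{eq:main} and Lemma \ref{lem:size}, in which $K\ge\log x$, give
\[
\frac{\mu(A)}{f(A)}\le1+(1+o(1))\frac{\log x}{\log\log x}\le(1+o(1))\frac{\log n}{\log\log n}.
\]
For the matching lower bound, apply Theorem \ref{thm:main} and \eqref{eq:asymp} with $m=s=\lceil\log n\rceil$, and append zero columns if necessary.
\end{proof}

\subsection{Bounds on $F(n,d)$}\label{sec:stability}

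Theorem \ref{thm:stability} follows from the three propositions below, since $F(n,d)$ is nonincreasing in $d$. Throughout, we may assume that $n$ is large.

\begin{prop}
For $1\le d\le n$ we have $F(n,d)\ge\frac47n-O(\sqrt{dn})$.
\end{prop}

\begin{proof}
Let $\mu(A)\ge n-d$ and $s=f(A)$. By \eqref{eq:main}, there is a family $(s_p,n_p)$ as in \eqref{eq:Phi} whose terms $y_p=\min\{m,E_p(s_p,n_p)\}$ sum to at least $n-2d$. Then $y_p\le n_p$ and $\sum_p(n_p-y_p)\le2d$.

Put $\gamma_2=1/2$, and $\gamma_p=2/3$ for odd $p$. There is an absolute constant $c>0$ such that
\[
1-H_p(\sigma)\ge c(\gamma_p-\sigma)^2\qquad\text{for all $p$ and }0\le\sigma\le\gamma_p .
\]
For $p\in\{2,3\}$, this holds because $H_p(\gamma_p)=1$, $H_p'(\gamma_p)=0$, and $H_p''\le-4/\log p$ on $(0,\gamma_p)$. For $p\ge5$, it holds because $H_p(2/3)<1$ and $H_p(2/3)\to2/3$ as $p\to\infty$.

It follows that $\gamma_pn_p-s_p\le\sqrt{n_p(n_p-y_p)/c}$ for every $p$. By the Cauchy--Schwarz inequality and $y_2\le m\le s$,
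\[
s\ge\sum_p\gamma_py_p-\sqrt{2dn/c}\ge\frac23(n-2d)-\frac s6-\sqrt{2dn/c}.
\]
Rearranging gives the claim.
\end{proof}

For $d=1$ we need more than \eqref{eq:main}. As in \cite{DL}, we look at the rows of a basis of the integer kernel.

\begin{prop}
We have $F(n,1)\ge\frac23n-O(\sqrt n)$.
\end{prop}

\begin{proof}
Let $\mu(A)\ge n-1$. We may assume $n>m$. Let the columns of $U\in\Z^{n\times(n-m)}$ form a basis of $\ker A\cap\Z^n$, and let $u_1,\dots,u_n$ be the rows of $U$. The columns of $U$ extend to a basis of $\Z^n$, so $U$ has rank $n-m$ modulo every prime.

Let $J$ be the set of $j$ such that the entries of $u_j$ have greatest common divisor $1$. For $i,j\in J$, write $i\sim_pj$ if $u_i$ and $u_j$ are proportional modulo $p$. This is an equivalence relation, and we call its classes \emph{$p$-classes}. Each $p$-class $C$ satisfies $n-m\le1+n-|C|$, that is, $|C|\le m+1$.

Suppose two rows $u_i,u_j$ were independent modulo every prime. By Fact \ref{fact:local}, there would be integer kernel vectors with $(x_i,x_j)=(1,0)$ and with $(x_i,x_j)=(0,1)$. Both columns could then be deleted, contrary to $\mu(A)\ge n-1$. Hence there is a finite set of primes $\cP\supseteq\{2,3,5\}$ such that any two elements of $J$ are related by $\sim_p$ for some $p\in\cP$.

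Define a random $y\in\Z^n$ by setting $y_j=1$ for $j\notin J$, and taking the other coordinates independent and uniform modulo $\prod_{p\in\cP}p$. Call $Z\subseteq[n]$ a \emph{zero set} if some integer solution of $Ax=Ay$ vanishes on $Z$. Equivalently, there is a $\lambda\in\Z^{n-m}$ with $y_j=u_j\lambda$ for all $j\in Z$. Every zero set is contained in $J$. We bound the size of two kinds of zero sets.

\emph{Zero sets inside a $p$-class $C$ with $p\in\{2,3,5\}$.} Write $u_j\equiv c_jv\pmod p$ for $j\in C$, with a common vector $v$ and $c_j\not\equiv0$. The residues $y_j/c_j$ are independent and uniform in $\F_p$, and they are constant on any zero set inside $C$. At most nine pairs $(p,C)$ have $|C|\ge n/3$. By Chebyshev's inequality, with probability at least $3/4$, no residue occurs more than $|C|/2+10\sqrt n$ times in any of them. In that event, all zero sets of this kind have size at most
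\begin{equation}\label{eq:zeroset}
\max\{n/3,\ (m+1)/2+10\sqrt n\}.
\end{equation}

\emph{Other nonempty zero sets.} Each of these has a subset $Z_0$ of size at most $4$ that lies in no $2$-class, $3$-class or $5$-class. Fix any such $Z_0\subseteq J$ and condition on $(y_i)_{i\in Z_0}$. For $j\in J\setminus Z_0$, let $\cP_j$ be the set of $p\in\cP$ such that $j\sim_pi$ for some $i\in Z_0$. This set is nonempty, and if $\cP_j=\{p\}$ then $Z_0$ lies in a single $p$-class. So the product of the primes in $\cP_j$ is at least $6$.

For $Z_0\cup\{j\}$ to be a zero set, $y_j$ must have a prescribed residue modulo each prime in $\cP_j$. This has probability at most $1/6$, independently for different $j$. By Hoeffding's inequality, it happens for more than $n/4$ indices $j$ with probability at most $\exp(-n/72)$. There are at most $n^4$ choices of $Z_0$. So, with probability $1-o(1)$, all zero sets of this kind have size at most $n/4+4\le n/3$.

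Thus, for some $y$, all zero sets obey the bound \eqref{eq:zeroset}. This gives $f(A)\ge\min\{2n/3,\ n-m/2-O(\sqrt n)\}$, and the claim follows from $m\le f(A)$.
\end{proof}

\begin{prop}
We have $F(n,1)\le\frac23n+O(\sqrt n)$ and $F(n,2)\le\frac47n+O(\sqrt n)$.
\end{prop}

\begin{proof}
Let $d\in\{1,2\}$ and let $m$ be large. Put $G=\F_2^m\times\F_3^h$, where $h$ and an element $g_0\in G$ are given by
\[
h=\lfloor m/2\rfloor,\quad g_0=(\mathbf 1,\mathbf 0)\quad\text{if }d=1;\qquad
h=\lfloor3m/4\rfloor,\quad g_0=(\mathbf 1,\mathbf 1)\quad\text{if }d=2 .
\]
Let $N=m+h$, and let $g_1,\dots,g_N$ be the unit vectors of the two factors. At most $d$ of the elements $g_0,\dots,g_N$ can be deleted if the rest are to generate $G$.

For every $g\in G$ there is an integer $c$ such that $g-cg_0$ has at most $m$ nonzero coordinates. Indeed, a suitable residue of $c$ modulo $2$ leaves at most $m/2$ of them in the first factor. If $d=1$, the second factor has only $h\le m/2$ coordinates. If $d=2$, a suitable residue of $c$ modulo $3$ leaves at most $2h/3\le m/2$ nonzero coordinates there.

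Fix a surjection $\varphi:\Z^m\to G$ with kernel $\Lambda$, and let $r=\lceil\sqrt N\rceil$ and $u=r+2$. Apply Lemma \ref{lem:lift} to $g_1,\dots,g_N$. Since $\frac12+2^N2^{-(u-1)r}<1$, there is a lift $a_1,\dots,a_N$ with
\[
\delta([N])=0,\qquad\delta(S)<r\quad\text{for all }S\subseteq[N]\text{ with }|S|\ge m+u .
\]
Let $A$ consist of this lift and a preimage $a_0$ of $g_0$. Then $A$ has $N+1$ columns, $\cL(A)=\Z^m$, and $\mu(A)\ge N+1-d$.

For $j\in[N]$, let $v_j\in\Lambda$ be $2a_j$ or $3a_j$, according to the order of $g_j$. For $S\subseteq[N]$, the lattice $\Lambda\cap\cL(A_S)$ is generated by the $v_j$ with $j\in S$. So $\delta_\ell(S)$ is the codimension of their span in $\Lambda/\ell\Lambda$. Since $\delta([N])=0$, adding at most $\delta_\ell(S)$ indices for each $\ell$ extends $S$ to a set $S'$ with $\delta(S')=0$ and $|S'|\le|S|+\delta(S)$.

Given $b\in\Z^m$, choose $c$ as above for $g=\varphi(b)$. Choose $S\subseteq[N]$ of size $m+u$ that contains the support of $g-cg_0$. Then $b-ca_0\in\Lambda_{S'}=\cL(A_{S'})$, and therefore
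\[
f(A)\le m+u+r=m+O(\sqrt m).
\]
The number of columns is $3m/2+O(1)$ for $d=1$ and $7m/4+O(1)$ for $d=2$. To reach every large $n$, take a block diagonal sum with an identity matrix of bounded order. This increases $n$, $f$ and $\mu$ by the same amount.
\end{proof}

\end{document}
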